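# Optimal Rates for Negatively Comonotone Minimax Problems with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast extragradient (FEG) method of Lee and Kim has an $O(1/N^2)$ rate on the squared gradient norm after $N$ gradient calls. It applies to unconstrained minimax problems whose saddle gradient $F$ is $L$-Lipschitz and $\rho$-comonotone with $\rho>-\frac1{2L}$. Its constrained extensions change the assumption, and require comonotonicity of $F$ plus the normal cone. This paper determines what is possible under the original assumption. Let $-\frac1{2L}<\rho<0$, let convex constraints act on $m\ge1$ coordinates, and let a stationary point lie within distance $R$ of the initial point. When there are sufficiently many unconstrained coordinates, the optimal rate of deterministic first-order methods on the squared residual is $\Theta(N^{-2/(m+2)})$. A single sign constraint thus turns $N^{-2}$ into $N^{-2/3}$. Our lower and upper bounds on the residual match in $N$, $m$, $L$, $R$ and $\rho$, up to a universal constant and the factor $(1+2\rho L)^{-1}$ that is already present in FEG.

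## 1 Introduction

Negative comonotonicity [3] is one of the few nonconvex-nonconcave structures known to permit acceleration. This paper studies how it interacts with constraints in the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y). \tag{1}$$

Here $Z=\mathcal X\times\mathcal Y$ is closed and convex, with normal cone $\mathcal N_Z$, and $F=(\nabla_xf,-\nabla_yf)$ is the saddle gradient.

For unconstrained problems, Lee and Kim [1] proved that FEG satisfies

$$\|Fz_k\|\le \frac{2L\|z_0-z_*\|}{(1+2\rho L)k}$$

when $F$ is $L$-Lipschitz and $\rho$-comonotone with $\rho>-\frac1{2L}$. They listed the composite setting as future work. Cai, Oikonomou and Zheng [2] obtained the same rate with constraints, assuming that the set-valued operator $F+\mathcal N_Z$ is $\rho$-comonotone.

For $\rho=0$, the assumption on $F$ implies the assumption on $F+\mathcal N_Z$. For $\rho<0$ it does not. The interaction dominance condition that motivates FEG [1, Example 1] concerns only the Hessian of $f$. It is therefore natural to ask what remains of the FEG guarantee when we keep its assumptions on $f$ and add a simple constraint such as $y_1\ge0$.

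The answer depends on the number $m$ of constrained coordinates. For $m\ge1$, define

$$\theta=|\rho|L,\qquad \Phi_m(N)=LR\,\max\Big\{\frac1N,\ \frac{\theta}{(\theta N)^{1/(m+2)}}\Big\}. \tag{2}$$

Our contributions, for $-\frac1{2L}<\rho<0$ and a stationary point within distance $R$, are the following.

- We prove that no deterministic method can guarantee a residual below a universal multiple of $\Phi_m(N)$. This holds for every choice of closed convex, line-free constraint sets on $m$ coordinates in total, provided that each player also has $m+4N$ free coordinates.
- We give a multi-start version of FEG with residual at most $24\,\Phi_m(N)/(1+2\rho L)$.
- It follows that, for fixed $m$, $L$, $R$ and $\rho$, the dimension-free deterministic complexity of reaching residual $\epsilon$ is $\Theta(\epsilon^{-(m+2)})$. Without constraints it is $\Theta(\epsilon^{-1})$. The first constraint costs two powers of $1/\epsilon$, and each further one costs one.

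## 2 Related work

### 2.1 Methods for comonotone problems

Yoon and Ryu [4] established the optimal $O(1/N^2)$ rate for unconstrained convex-concave problems, and FEG extended it to $\rho<0$. Composite FEG [2] handles constraints for $\rho>-\frac1{2L}$. Alacaoglu, Kim and Wright [5] reach $\rho>-\frac1L$ with an additional logarithmic factor. Both works assume comonotonicity of the sum $F+\mathcal N_Z$. Likewise, the $O(1/N)$ rate of [6] places the weak Minty condition of [7] on the sum.

Evens et al. [8] give convergence conditions on the two summands separately, through their calculus of semimonotone operators. There, a deficit in one summand is offset by a surplus in the other. The normal cone of a half-space has no such surplus.

### 2.2 Lower bounds

Resisting oracles for linear equations are due to Nemirovsky [9], and they underlie the lower bound in [4]. Hiding a bump in one of many cells is also classical [10, 11]. In our setting, these ideas used separately give $\Omega(\epsilon^{-1})$ and $\Omega(\epsilon^{-m})$, so they show no loss from one constraint. We use both. The new step is to make each cell cost $\epsilon^{-2}$ calls on average, although one call may address all cells at once.

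General constrained minimax problems are PPAD-hard [12], even with product constraints [13]. Those results use a growing number of constrained coordinates. We know of no earlier lower bound showing that a fixed number of constraints destroys acceleration under negative comonotonicity.

**Table 1.** Rates on the squared residual for Lipschitz $F$ and fixed $\rho\in(-\frac1{2L},0)$.

| Constraints | Assumption | Rate |
|---|---|---|
| none | $F$ comonotone | $\Theta(N^{-2})$ [1, 4] |
| convex | $F+\mathcal N_Z$ comonotone | $O(N^{-2})$ [2] |
| convex | $F+\mathcal N_Z$ weak Minty | $O(N^{-1})$ [6] |
| on $m\ge1$ coordinates | $F$ comonotone | $\Theta(N^{-2/(m+2)})$, deterministic (this paper) |

## 3 Preliminaries

We keep the two assumptions of [1]. They are imposed for all $z,z'$ in the ambient space.

**Assumption 1 ($L$-Lipschitz continuity).** $\|Fz-Fz'\|\le L\|z-z'\|$.

**Assumption 2 ($\rho$-comonotonicity).** For some $\rho\in(-\frac1{2L},0)$, we have $\langle Fz-Fz',z-z'\rangle\ge\rho\|Fz-Fz'\|^2$.

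The residual of $z\in Z$ is $\operatorname{res}(z)=\operatorname{dist}(0,Fz+\mathcal N_Z(z))$. A point is *stationary* if its residual is zero.

**Assumption 3 (initial distance).** There is a stationary point $z_*$ with $\|z_0-z_*\|\le R$.

Every closed convex set is the orthogonal product of a subspace and a set containing no line. We therefore write

$$\mathcal X=C_x\times\mathbb R^n,\qquad \mathcal Y=C_y\times\mathbb R^n,\qquad C=C_x\times C_y\subset\mathbb R^m,$$

where $C_x\subset\mathbb R^{m_x}$ and $C_y\subset\mathbb R^{m_y}$ are nonempty, closed, convex and line-free, and $m=m_x+m_y\ge1$. One of $m_x,m_y$ may be zero. For example, $m$ sign constraints give $C=\mathbb R^m_+$.

A *method* knows $Z,z_0,L,\rho,R$ and $N$. It makes at most $N$ calls, each returning $f$ and $F$ at an arbitrary point, feasible or not. All other computation is free, and there is no span restriction. The output must be one of the feasible query points, a convention that costs at most one call.

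**Example 1.** Take the quadratic of [1, Section 4.4],

$$f(x,y)=\tfrac{\rho L^2}{2}x^2+L\sqrt{1-\rho^2L^2}\,xy-\tfrac{\rho L^2}{2}y^2,$$

which satisfies Assumptions 1 and 2, and impose $y\ge0$. For $x\le0$, the set $(F+\mathcal N_Z)(x,0)$ contains $(\rho L^2x,0)$. Hence $F+\mathcal N_Z$ can be $\rho'$-comonotone only if $\rho'\le-\frac1{\theta L}<-\frac2L$. This is outside the ranges of [2, 5], however small $|\rho|$ is.

## 4 Lower bound for problems with $m$ constrained coordinates

Example 1 shows only that the existing analyses do not apply. The next theorem, proved in Section 6, shows that their rate is unattainable.

**Theorem 4.1.** Fix $L,R>0$, $\rho\in(-\frac1{2L},0)$, $N\ge1$, any $C$ as in Section 3, and $n\ge m+4N$. There is $z_0\in Z$ with the following property. For every deterministic method, there is a function $f$ satisfying Assumptions 1–3 such that every feasible query point $z$ obeys

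$$\operatorname{res}(z)\ge\frac{\Phi_m(N)}{10240}.$$

### 4.1 Comparison to FEG under one constraint ($m=1$)

For $N\ge1/\theta$, the squared residual is $\Omega(L^2R^2\theta^{4/3}N^{-2/3})$. This excludes both the accelerated rate of FEG and the unaccelerated $O(1/N)$ rate of extragradient methods.

### 4.2 Comparison under many constraints ($m\ge\log_2N$)

Here $(\theta N)^{1/(m+2)}\le2$, so $\Phi_m(N)\ge|\rho|L^2R/2$. Logarithmically many constraints thus keep the residual above a level that does not decrease with $N$.

## 5 FEG with a search over multipliers

Let $p_*=-Fz_*\in\mathcal N_Z(z_*)$, and let $P$ be the projection onto the $m$ constrained coordinates. Since $p_*=Pp_*$, the multiplier $p_*$ lies in the $m$-dimensional ball

$$\mathcal B=\{p\in\operatorname{range}P:\ \|p+PFz_0\|\le LR\}.$$

Given a guess $p$, we replace $\mathcal N_Z$ by the augmented Lagrangian term $z\mapsto\frac1\gamma\big(z+\gamma p-\Pi_Z(z+\gamma p)\big)$, where $\Pi_Z$ is the projection onto $Z$. We then run the composite FEG iteration of [2]. The parameters are

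$$\delta=1-2\theta,\qquad \alpha=\frac1L,\qquad \gamma=\frac{4|\rho|}{\delta},\qquad r=\frac{2|\rho|}{2-\delta}.$$

**Algorithm 1 (FEG with multiplier guess $p$).** Set $g_0=0$. For $k=0,1,\dots$, compute

$$\begin{aligned}
w_k&=\tfrac1{k+1}z_0+\tfrac{k}{k+1}(z_k+2rg_k),\\
z_{k+1/2}&=w_k-\tfrac{k}{k+1}\alpha g_k,\\
\zeta_k&=w_k-\alpha Fz_{k+1/2}+\gamma p,\\
\bar z_{k+1}&=\Pi_Z\zeta_k,\qquad p_{k+1}=\frac{\zeta_k-\bar z_{k+1}}{\alpha+\gamma},\\
z_{k+1}&=\bar z_{k+1}+\gamma(p_{k+1}-p),\qquad g_{k+1}=Fz_{k+1}+p_{k+1}.
\end{aligned}$$

Computing $\bar z_k$ and its residual takes $2k$ calls, the first of which is at $z_0$.

For $p\ne p_*$ the modified problem may have no solution, so the guarantee of [2] does not apply. The following bound, proved in Section 7, does not need one.

**Lemma 5.1.** Under Assumptions 1–3, for every $p$ and every $k\ge1$,

$$\operatorname{res}(\bar z_k)^2\le\frac{16}{\delta^2}\Big(\frac1k+\theta\Big)\Big(\frac{L^2R^2}{k}+\theta\|p-p_*\|^2\Big).$$

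In particular, the center of $\mathcal B$ gives

$$\operatorname{res}(\bar z_k)\le\frac{4LR}{\delta}\Big(\frac1k+\theta\Big) \tag{3}$$

for every $m$. This attains the level found in Section 4.2. To go below that level, we try several guesses and return the point with the smallest residual.

**Theorem 5.2.** Under Assumptions 1–3, for all $n$ and all $N\ge2$, a deterministic method with $N$ calls returns $z\in Z$ with

$$\operatorname{res}(z)\le\frac{24\,\Phi_m(N)}{1+2\rho L}.$$

*Proof.* Let $T=(\theta N)^{1/(m+2)}$, so that $\Phi_m(N)=LR\max\{1/N,\theta/T\}$.

If $T\le3$, use the center of $\mathcal B$ and $k=\lfloor N/2\rfloor\ge N/3$. Since $\theta\le3\theta/T$, the claim follows from (3).

If $T>3$, the standard volume bound gives a net of $\mathcal B$ with at most $T^m$ points and covering radius $2LR/(T-1)\le3LR/T$. Run Algorithm 1 for each net point with $k=\lfloor N/(2T^m)\rfloor$. Since $N/T^m=T^2/\theta>18$, we have $1/k\le3\theta/T^2\le\theta/3$. For the guess closest to $p_*$, Lemma 5.1 gives

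$$\operatorname{res}(\bar z_k)^2\le\frac{16}{\delta^2}\cdot\frac{4\theta}{3}\cdot\frac{12\theta L^2R^2}{T^2}=\Big(\frac{16\theta LR}{\delta T}\Big)^2.\qquad\square$$

The inequality $\Phi_m(N)\le\epsilon$ is equivalent to

$$N\ge\frac{LR}{\epsilon}\,\max\Big\{1,\frac{|\rho|L^2R}{\epsilon}\Big\}^{m+1}.$$

By Theorems 4.1 and 5.2, the right-hand side is the dimension-free deterministic complexity for $\epsilon\le LR$, up to factors depending only on $m$ and $1+2\rho L$.

## 6 Lower bound analysis with a direct-sum lemma

The adversary maintains $K$ sources, one for each cell, and builds a linear operator as the queries arrive. The next lemma says that a query adds at most one unit to the total squared norm of the $K$ associated solutions, however it combines the sources.

Let $1\le K\le N$, and fix orthonormal vectors $e_1,\dots,e_K\in\mathbb R^{4N}$. Pairs $(s_j,t_j)\in\mathbb R^{4N}\times\mathbb R^{4N}$ arrive for $j=1,\dots,N$. On receiving the $j$th pair, choose

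- a unit vector $a_j$ orthogonal to $a_1,\dots,a_{j-1}$, such that $s_j\in\operatorname{span}\{a_1,\dots,a_j\}$;
- a unit vector $b_j$ orthogonal to $e_1,\dots,e_K$, $a_1,\dots,a_j$, $t_1,\dots,t_j$ and $b_1,\dots,b_{j-1}$.

The second choice is possible because fewer than $4N$ vectors are listed. Put $S=\sum_{j=1}^Nb_ja_j^\top$.

**Lemma 6.1.** We have $\|S\|\le1$, and the vectors $Ss_j$ and $S^\top t_j$ are determined after step $j$. Moreover, there are an index $c$ and vectors $q,o$ such that, for all $i$ and $j$,

$$(I-S)q=e_c,\qquad (I-S)^\top q=o,\qquad \|q\|^2\le1+\frac NK,$$

$$\langle e_i,q\rangle=\mathbf 1_{\{i=c\}},\qquad \|o\|=\langle o,q\rangle=1,\qquad \langle o,s_j\rangle=0.$$

*Proof.* Both families $(a_j)$ and $(b_j)$ are orthonormal, so $\|S\|\le1$. For $i>j$ we have $a_i\perp s_j$ and $b_i\perp t_j$. Hence later steps change neither $Ss_j$ nor $S^\top t_j$.

The range of $S$ is spanned by the $b_j$, and $Sb_j\in\operatorname{span}\{b_i:i>j\}$. Thus $S$ is nilpotent and $Q=(I-S)^{-1}$ exists. For $e\in\operatorname{span}\{e_1,\dots,e_K\}$, write $\pi_i=\langle a_i,Qe\rangle$. Then

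$$Qe=e+\sum_i\pi_ib_i,\qquad \|Qe\|^2=\|e\|^2+\sum_i\pi_i^2. \tag{4}$$

Fix $j$ and let $q'=e+\sum_{i<j}\pi_ib_i$. Since $b_l\perp a_i$ whenever $l\ge i$, we have $\langle a_i,q'\rangle=\pi_i$ for all $i\le j$. Bessel's inequality gives

$$\sum_{i\le j}\pi_i^2\le\|q'\|^2=\|e\|^2+\sum_{i<j}\pi_i^2.$$

Therefore $|\langle a_j,Qe\rangle|\le\|e\|$ for every such $e$, which means that $\sum_{i=1}^K\langle a_j,Qe_i\rangle^2\le1$. Summing over $j$ and using (4) yields

$$\sum_{i=1}^K\|Qe_i\|^2\le K+N.$$

Choose $c$ with $\|Qe_c\|^2\le1+N/K$. Take $e=e_c$ in (4), and set $q=Qe_c$ and $o=q-\sum_i\pi_ia_i$. By (4), $\langle e_i,q\rangle=\mathbf 1_{\{i=c\}}$ and $S^\top q=\sum_i\pi_ia_i$, so $(I-S)^\top q=o$.

Finally, $o$ is the component of $q$ orthogonal to all the $a_i$. It is therefore orthogonal to every $s_j$, and $\langle o,q\rangle=\|o\|^2=\|q\|^2-\sum_i\pi_i^2=1$. $\square$

We need two further tools. The first, proved in Appendix A, says that a large linear force pins the constrained variables.

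**Lemma 6.2.** After a translation, $0\in C$ and there is a unit vector $\nu$ with the following properties.

1. $\langle\nu,v\rangle\ge0$ for all $v\in C$.
2. For each $\beta>0$ there is $M>0$ such that, whenever $\|u\|\le1$, the function $\langle u+M\nu,\cdot\rangle$ has a minimizer over $C$ of norm at most $\beta$.

The second tool is the following bump, defined on any Euclidean space:

$$B_\tau(w)=\begin{cases}\tau^2-\frac12\|w\|^2,&\|w\|\le\tau,\\ \frac12(2\tau-\|w\|)^2,&\tau\le\|w\|\le2\tau,\\ 0,&\|w\|\ge2\tau.\end{cases}$$

Its gradient is continuous and has norm at most $\tau$. It equals $-w$ for $\|w\|\le\tau$ and vanishes for $\|w\|\ge2\tau$. In the annulus, the Hessian has radial eigenvalue $1$ and tangential eigenvalues $1-2\tau/\|w\|\in[-1,0]$. Hence $\nabla B_\tau$ is $1$-Lipschitz.

### 6.1 Proof of Theorem 4.1

The rescaling $f\mapsto LR^2f(\cdot/R)$, applied to an instance on $Z/R$, reduces the claim to $L=R=1$ and $\rho=-\theta$. Translate $C$ as in Lemma 6.2 and take $z_0=0$. We may assume that the method makes exactly $N$ calls.

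Write $z=(v,u,s,t)$, where $v\in\mathbb R^m$ is constrained to $C$, while $u\in\mathbb R^m$ and $s,t\in\mathbb R^{4N}$ are free. The function will not depend on any remaining coordinates. The minimizer owns $s$ and the maximizer owns $t$. Each $u_i$ belongs to the opponent of the owner of $v_i$. With $J=\operatorname{diag}(I_{m_x},-I_{m_y})$, we have

$$F=(F_v,F_u,F_s,F_t)=(J\nabla_vf,\,-J\nabla_uf,\,\nabla_sf,\,-\nabla_tf).$$

The normal cone affects only the $v$ component, so $\operatorname{res}(z)\ge\max\{\|F_u\|,\|F_t\|\}$.

**The case $\theta N<1$.** Here $\Phi_m(N)=1/N$, and the claim is the known bilinear bound [4, 9]. For completeness, apply Lemma 6.1 with $K=1$ to the queries, and let

$$f=\tfrac12\big\langle t,(I-S)s-e_1/\sqrt{N+1}\big\rangle.$$

Its saddle gradient is monotone and $1$-Lipschitz. The point with $s=q/\sqrt{N+1}$ and all other coordinates zero is stationary and has norm at most $1$. At each query, $\langle q,F_t\rangle=1/(2\sqrt{N+1})$. Hence $\|F_t\|\ge\frac1{2(N+1)}\ge\frac1{4N}$.

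From now on, assume $\theta N\ge1$.

**Step 1: cells.** Set

$$T=(\theta N)^{1/(m+2)}\ge1,\qquad K=\lceil T^m\rceil\le N,\qquad \sigma=\frac{\sqrt\theta}{2048\,T}.$$

By comparing volumes, a maximal $\frac1{2T}$-separated subset of $\{u\in\mathbb R^m:\|u\|\le\frac12\}$ has at least $T^m$ points. Choose $u^1,\dots,u^K$ among them and put $\xi_i=\sqrt\theta\,u^i$. The points $\xi_i$ are $1024\sigma$-separated. For $\xi\in\mathbb R^m$ and $\omega\in\mathbb R^K$, define

$$G(\xi,\omega)=\sum_{i=1}^KB_{16\sigma}\Big(\frac{\xi-\xi_i}{16},\ \omega_i+24\sigma\Big).$$

The $i$th term and its gradient vanish unless $\|\xi-\xi_i\|<512\sigma$, and these regions are disjoint. Any segment can therefore be cut into finitely many pieces, on each of which at most one term contributes. It follows that

$$\nabla G\text{ is $1$-Lipschitz},\qquad \|\nabla_\xi G\|\le\sigma. \tag{5}$$

Take $M$ from Lemma 6.2 with $\beta=\sigma\sqrt\theta/5$. All these choices are made before the first query.

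**Step 2: the answers.** Let $E=[e_1,\dots,e_K]$, and build $S$ from the $(s,t)$ components of the queries. Answer according to

$$f_0(z)=\tfrac12\langle Jv,u+M\nu\rangle+\tfrac1{10}\psi_0(\sqrt\theta\,u,s,t),$$

$$\psi_0(\xi,s,t)=3\sigma\langle J\nu,\xi\rangle+\langle t,(I-S)s\rangle-\tfrac12\|E^\top t\|^2+G(\xi,E^\top t).$$

The $j$th answer involves $S$ only through $Ss_j$ and $S^\top t_j$. By Lemma 6.1, it is available when it is needed.

**Step 3: the final function.** After the last query, take $c,q,o$ from Lemma 6.1. Let $v_*$ minimize $\langle u^c+M\nu,\cdot\rangle$ over $C$, with $\|v_*\|\le\sigma\sqrt\theta/5$. Set

$$\xi'=\xi_c-3\sigma J\nu-\frac{5}{\sqrt\theta}Jv_*,\qquad\text{so that}\qquad\|\xi'-\xi_c\|\le4\sigma. \tag{6}$$

Define $f$ in the same way as $f_0$, with $\psi_0$ replaced by

$$\psi=\psi_0+\tfrac12\langle o,s\rangle^2+B_{4\sigma}\big(\xi-\xi',\ \langle o,s\rangle-8\sigma\big).$$

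Both new terms vanish, together with their gradients, when $\langle o,s\rangle=0$. This holds at every query. The method therefore makes the same queries and receives the same answers on $f$. For later use, note that

$$F_v=\tfrac12(u+M\nu),\qquad F_u=-\tfrac12v-\tfrac{\sqrt\theta}{10}J\nabla_\xi\psi. \tag{7}$$

**Step 4: Assumptions 1 and 2.** The gradient of $\psi$ is $5$-Lipschitz. Indeed, the bilinear term contributes $2$, the two quadratics together contribute $1$ because they involve different variables, and $G$ and the last bump contribute $1$ each. Since $\theta\le1$, the operator $F$ has Lipschitz constant at most $\frac12+\frac5{10}=1$.

Let $\Delta$ denote the difference between values at two points. The linear terms and the two bilinear couplings contribute zero to $\langle\Delta F,\Delta z\rangle$. Apart from the common factor $\frac1{10}$, the other terms contribute as follows:

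- the quadratics give $\|E^\top\Delta t\|^2+\langle o,\Delta s\rangle^2$;
- $G$ gives at least $-\|\Delta\xi\|^2-\|E^\top\Delta t\|^2$, by (5) and Cauchy–Schwarz;
- the last bump gives at least $-\|\Delta\xi\|^2-\langle o,\Delta s\rangle^2$.

Adding these and using (7), we obtain

$$\langle\Delta F,\Delta z\rangle\ge-\tfrac{\theta}{5}\|\Delta u\|^2=-\tfrac{4\theta}5\|\Delta F_v\|^2\ge-\theta\|\Delta F\|^2.$$

**Step 5: Assumption 3.** Consider $z_*=(v_*,\,u^c,\,8\sigma q,\,-8\sigma q)$. At this point only the $c$th term of $G$ contributes. Its argument is $(0,16\sigma)$, where the gradient of $B_{16\sigma}$ is $(0,-16\sigma)$. The last bump has argument $(\xi_c-\xi',0)$, so its gradient is $(\xi'-\xi_c,0)$ by (6). Lemma 6.1 now gives

$$\begin{aligned}
\nabla_t\psi&=8\sigma e_c+8\sigma e_c-16\sigma e_c=0,\\
\nabla_s\psi&=-8\sigma o+8\sigma o=0,\\
\nabla_\xi\psi&=3\sigma J\nu+\xi'-\xi_c=-5Jv_*/\sqrt\theta.
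\end{aligned}$$

Hence $F_s=F_t=0$, and $F_u=0$ by (7). The definition of $v_*$ gives $-F_v\in\mathcal N_C(v_*)$. So $z_*$ is stationary. Since $\theta N/K\le T^2$,

$$\|z_*\|^2\le\frac14+\frac14+128\sigma^2\Big(1+\frac NK\Big)\le\frac12+\frac{256}{2048^2}<1.$$

**Step 6: the residual.** At a feasible query we have $\langle\nu,v\rangle\ge0$ and $\nabla_\xi\psi=3\sigma J\nu+\nabla_\xi G$. By (5) and (7),

$$\operatorname{res}(z)\ge-\langle\nu,F_u\rangle\ge\frac{\sqrt\theta}{10}(3\sigma-\sigma)=\frac{\theta}{10240\,T}=\frac{\Phi_m(N)}{10240}.\qquad\square$$

## 7 Convergence analysis with an inexact multiplier

We use the potential function of FEG [1], in the composite form of [2]. Put

$$\eta=\alpha-2r=\frac{\delta}{(2-\delta)L}\ge\frac\delta{2L}.$$

The parameters are chosen so that, for all vectors $g$ and $b$,

$$-|\rho|\,\|g-b\|^2+\tfrac\gamma2\|b\|^2\ge-r\|g\|^2. \tag{8}$$

To see this, note that $\gamma/2>|\rho|$. The minimum of the left side over $b$ is then $-\frac{|\rho|\gamma}{\gamma-2|\rho|}\|g\|^2=-r\|g\|^2$.

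The following lemma is proved in Appendix B.

**Lemma 7.1.** Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy $V_{k+1}\le V_k$ for all $k\ge0$, where

$$V_k=\Big(\frac{\eta k^2}2+rk\Big)\|g_k\|^2-k\langle g_k,z_0-z_k\rangle.$$

### 7.1 Proof of Lemma 5.1

Since $V_k\le V_0=0$, we have

$$\langle g_k,z_0-z_k\rangle\ge\Big(\frac{\eta k}2+r\Big)\|g_k\|^2. \tag{9}$$

Let $b=p_k-p_*$, so that $Fz_k-Fz_*=g_k-b$. We have $p_k\in\mathcal N_Z(\bar z_k)$ and $p_*\in\mathcal N_Z(z_*)$, and hence $\langle b,\bar z_k-z_*\rangle\ge0$. Since $z_k=\bar z_k+\gamma(p_k-p)$,

$$\langle b,z_k-z_*\rangle\ge\gamma\langle b,p_k-p\rangle=\tfrac\gamma2\big(\|b\|^2+\|p_k-p\|^2-\|p-p_*\|^2\big).$$

Add Assumption 2 for the pair $(z_k,z_*)$ and apply (8). This gives

$$\langle g_k,z_k-z_*\rangle\ge-r\|g_k\|^2+\tfrac\gamma2\big(\|p_k-p\|^2-\|p-p_*\|^2\big).$$

Now add (9) and use $\langle g_k,z_0-z_*\rangle\le\frac{\eta k}4\|g_k\|^2+\frac{R^2}{\eta k}$ to obtain

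$$\frac{\eta k}4\|g_k\|^2+\frac\gamma2\|p_k-p\|^2\le\frac{R^2}{\eta k}+\frac\gamma2\|p-p_*\|^2.$$

Finally, $\operatorname{res}(\bar z_k)\le\|F\bar z_k+p_k\|\le\|g_k\|+L\gamma\|p_k-p\|$. By Cauchy–Schwarz,

$$\operatorname{res}(\bar z_k)^2\le\Big(\frac4{\eta k}+2L^2\gamma\Big)\Big(\frac{R^2}{\eta k}+\frac\gamma2\|p-p_*\|^2\Big).$$

Substituting $\eta\ge\frac\delta{2L}$ and $\gamma=\frac{4\theta}{\delta L}$ proves the lemma. $\square$

## 8 Discussion: randomized methods and bounded domains

The adversary of Lemma 6.1 is adaptive, so Theorem 4.1 concerns deterministic methods. The classical hidden-bump argument gives a weaker bound that allows randomization.

**Lemma 8.1.** In the setting of Theorem 4.1, for every randomized method there is a function satisfying Assumptions 1–3 such that, with probability at least $\frac12$, all feasible queries have residual at least $\theta LR\,(2N)^{-1/m}/10240$.

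*Proof.* Normalize as before. Choose $\sigma$, the $\xi_i$ and $M$ as in Step 1, but with $T=(2N)^{1/m}$ and $K=2N$. For each $c$, define $v_*$ and $\xi'$ as in Step 3, and use

$$\psi(\xi)=3\sigma\langle J\nu,\xi\rangle+B_{4\sigma}(\xi-\xi').$$

Steps 4 and 5, with the variables $s,t$ omitted, verify Assumptions 1–3. The bumps for different $c$ are supported in the disjoint balls $\|\xi-\xi_c\|\le12\sigma$.

Fix the random bits and run the method on the function without a bump. Its queries meet at most $N$ of the $2N$ balls. For every other $c$ the transcript is unchanged, and the residual bound of Step 6 applies. Averaging over the bits and over $c$ proves the claim. $\square$

The randomized complexity exponent therefore lies between $m$ and $m+2$, and the obstruction of Section 4.2 persists under randomization. We do not know the exact randomized exponent.

The lower bounds also use unbounded free coordinates. As in [1], the existence of a stationary point is an assumption, not a consequence of compactness. When $Z$ is bounded, Theorem 5.2 and the bound (3) still hold, but we do not claim that they are optimal.

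## 9 Conclusion

Under its original assumptions with $\rho<0$, the accelerated rate of FEG does not extend to constrained problems. With $m\ge1$ constrained coordinates and sufficiently many free ones, the optimal deterministic rate on the squared residual is $\Theta(N^{-2/(m+2)})$. It is attained by running FEG over a net of multipliers. A general accelerated guarantee for constrained problems must therefore rest on a further assumption, such as comonotonicity of $F+\mathcal N_Z$.

## Appendix

### A Proof of Lemma 6.2

Let $h_C(w)=\sup_{v\in C}\langle w,v\rangle$. We use the following facts from [14].

- Since $C$ contains no line, $\operatorname{dom}h_C$ has nonempty interior (Corollary 13.4.2).
- The set $\partial h_C(w)$ consists of the maximizers of $\langle w,\cdot\rangle$ over $C$, and it is nonempty at interior points (Corollary 23.5.3 and Theorem 23.4).
- On the interior, $\partial h_C$ is upper semicontinuous and $h_C$ is differentiable on a dense subset (Corollary 24.5.1 and Theorem 25.5).

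By homogeneity, there is a unit vector $\nu$ such that $-\nu$ is an interior point of differentiability. Translate $C$ so that $\nabla h_C(-\nu)=0$. Then $0$ is the unique minimizer of $\langle\nu,\cdot\rangle$ over $C$, which proves the first claim.

The minimizers of $\langle u+M\nu,\cdot\rangle$ over $C$ form the set $\partial h_C(-\nu-u/M)$. For large $M$, this set is nonempty and lies within distance $\beta$ of $0$, uniformly over $\|u\|\le1$. $\square$

### B Proof of Lemma 7.1

Write $\Delta z=z_{k+1}-z_k$. For $k\ge1$, monotonicity of $\mathcal N_Z$ gives

$$\langle p_{k+1}-p_k,\Delta z\rangle\ge\gamma\|p_{k+1}-p_k\|^2.$$

Add Assumption 2 and apply (8) with $g=g_{k+1}-g_k$ and $b=p_{k+1}-p_k$. This yields

$$0\le k(k+1)\big(\langle g_{k+1}-g_k,\Delta z\rangle+r\|g_{k+1}-g_k\|^2\big), \tag{10}$$

which also holds trivially for $k=0$. Put

$$U=kg_k,\qquad U'=(k+1)g_{k+1},\qquad H=(k+1)(Fz_{k+1/2}+p_{k+1}),\qquad d_k=z_0-z_k.$$

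The updates give $z_{k+1}=w_k-\alpha H/(k+1)$. Consequently,

$$\begin{aligned}
(k+1)\Delta z&=d_k+2rU-\alpha H,\\
k\,\Delta z&=d_{k+1}+2rU-\alpha H,\\
(k+1)(z_{k+1}-z_{k+1/2})&=\alpha(U-H).
\end{aligned}$$

Since $U'-H=(k+1)(Fz_{k+1}-Fz_{k+1/2})$, the third identity and Assumption 1 give $\|U'-H\|\le\|U-H\|$. Equivalently,

$$2\langle U'-U,H\rangle\ge\|U'\|^2-\|U\|^2. \tag{11}$$

The first two identities give

$$k(k+1)\langle g_{k+1}-g_k,\Delta z\rangle=\langle U',d_{k+1}\rangle-\langle U,d_k\rangle+\langle U'-U,2rU-\alpha H\rangle,$$

and direct expansion gives

$$k(k+1)\|g_{k+1}-g_k\|^2=\|U'-U\|^2-(k+1)\|g_{k+1}\|^2+k\|g_k\|^2.$$

Substitute these into (10). Using (11) and the identity $2\langle U'-U,U\rangle+\|U'-U\|^2=\|U'\|^2-\|U\|^2$, we obtain

$$\begin{aligned}
0\le{}&\langle U',d_{k+1}\rangle-\langle U,d_k\rangle-\frac\eta2\big(\|U'\|^2-\|U\|^2\big)\\
&-r(k+1)\|g_{k+1}\|^2+rk\|g_k\|^2\\
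={}&V_k-V_{k+1}.\qquad\square
\end{aligned}$$
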